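# Homology Decides When Sparse Constrained Attention Can Be Stable

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic transformers satisfy a non-convex constraint $K$ exactly by predicting a finitely supported measure on $K$. When stability is measured in the Wasserstein distance $\mathcal W_1$, this removes every topological obstruction. We determine which obstructions survive in $\mathcal W_p$, for all $1\le p\le\infty$. Let $f:\mathcal X\to K$ be a Lipschitz map between compact Lipschitz neighbourhood retracts, with $K$ connected. Our first main result states that $f$ can be stably approximated with boundedly many active particles if and only if $f$ vanishes on rational homology in all degrees $1\le j\le p-1$. Our second main result bounds the cost of an obstruction. For $p>2$, accuracy $\epsilon$ is always attainable with $O(\epsilon^{-(p-2)/(p-1)})$ active particles, and this is optimal whenever $f$ is non-zero on first rational homology. For $p=\infty$, every target needs either $O(1)$ or $\Theta(1/\epsilon)$ active particles. The lower bounds hold for every architecture. As a consequence, we characterize the constraint sets in this class that have a $\mathcal W_p$-Lipschitz random projection with boundedly many atoms.

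## 1 Introduction

Suppose that a target $f$ is given on a set $\mathcal X\subseteq\mathbb R^n$ and takes values in a constraint set $K\subseteq\mathbb R^m$. A useful model should be accurate on $\mathcal X$, and it should remain feasible and stable when its input leaves $\mathcal X$. For deterministic models these requirements conflict. A continuous map $\mathbb R^n\to K$ is null-homotopic, so it cannot approximate a target that winds around a hole of $K$. Problems of this kind arise in practice, for example in rotation estimation (Zhou et al., 2019).

Kratsios, Zamanlooy, Liu and Dokmanić (2022) resolve the conflict by randomizing. Their model assigns attention weights to finitely many particles in $K$, and its decoder approximates a $\mathcal W_1$-Lipschitz random projection onto $K$. Such projections exist for every closed $K$. However, $\mathcal W_1$ allows a perturbation of size $h$ to send the prediction across $K$ with probability of order $h$. Two common requirements exclude this:

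(i) stability in root mean square error, which is measured by $\mathcal W_2$;

(ii) stability of every sample under a suitable coupling, which is measured by $\mathcal W_\infty$.

This leads to the question:

*Which topological obstructions can a few particles remove, and how many particles do the others cost?*

We make three contributions.

1. For every $p$ and every target, we decide whether boundedly many active particles suffice. This includes the critical exponents.
2. We find the optimal worst-case number of active particles for every $p>2$, and the optimal number for each individual target when $p=\infty$.
3. We characterize the constraint sets on which sparse attention is stably universal.

Random projections in $\mathcal W_1$ come from the work of Lee and Naor (2005), Ohta (2009), and Ambrosio and Puglisi (2020). The projection of Bruè, Di Marino and Stra (2021) has boundedly many atoms, and Naor and Ren (2025) give improved extension constants. The topology of $K$ plays no role in these results.

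At the other endpoint, the qualitative case $p=\infty$ is close to classical topology. Darbo (1958) and Jerrard (1975) showed that finite-valued maps with locally conserved weights act on homology. Dold and Thom (1958) identified homology with the homotopy of symmetric products. For finite $p$, weights need not be locally conserved, and our lower bounds rest on a quantitative version of the chain approximations of that theory (see von Haeseler and Skordev, 1992).

The range $j\le p-1$ also occurs in Hardt and Lin (1987), who construct singular retractions with $p$-integrable gradients when the *homotopy* groups vanish in that range. Our condition is weaker, and it is necessary as well as sufficient.

### 1.1 The Sparse Probabilistic Attention Mechanism

To count the particles used on a given input, we replace the softmax in probabilistic attention by sparsemax, the Euclidean projection onto the probability simplex (Martins and Astudillo, 2016). A **$k$-sparse probabilistic transformer** is a map
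$$
\hat F(x)=\sum_{a=1}^N[\operatorname{Sparsemax}(\hat f(x))]_a\,\delta_{Y_a},\qquad Y_1,\dots,Y_N\in K,
$$
where $\hat f:\mathbb R^n\to\mathbb R^N$ is a ReLU network and at most $k$ weights are non-zero at each $x$. All its samples lie in $K$. We do not restrict $N$.

A measure-valued map $F$ is **$(L,\epsilon)$-stable** if, throughout its domain,
$$
\mathcal W_p(F(x),F(x'))\le L\|x-x'\|+\epsilon .
$$
A map on $\mathbb R^n$ is an **$(L,\epsilon)$-approximation** of $f$ if it is $(L,\epsilon)$-stable and
$$
\sup_{x\in\mathcal X}\mathcal W_p(F(x),\delta_{f(x)})\le\epsilon .
$$
The additive term in the stability bound accommodates the finite dictionary $Y_1,\dots,Y_N$. We let $\epsilon\to0$ with $L$ fixed.

### 1.2 Qualitative Results: A Dichotomy for Sparse Attention

Let $j(f)$ be the least $j\ge1$ for which $f_*:H_j(\mathcal X;\mathbb Q)\to H_j(K;\mathbb Q)$ is non-zero. Set $j(f)=\infty$ if there is no such $j$.

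**Informal Theorem 1.1.** *The number of active particles can be kept bounded as $\epsilon\to0$ exactly when $p<j(f)+1$ or $j(f)=\infty$.*

The threshold comes from scaling. A $j$-dimensional obstruction can be shared among cells of size $t$ in $\mathbb R^{j+1}$. Each cell then carries a particle of mass $t^{j+1}$ moving at speed $1/t$, which contributes $t^{j+1-p}$ to the $p$-th power of the Lipschitz constant.

### 1.3 Quantitative Results: The Number of Active Particles

Table 1 summarizes the rates.

| Regime, with $j=j(f)$ | Active particles |
|---|---|
| $p<j+1$, or $j=\infty$ | $O(1)$ |
| $p=j+1<\infty$ | tends to $\infty$ |
| $j=1$ and $2<p<\infty$ | $\Theta(\epsilon^{-(p-2)/(p-1)})$ |
| $j\ge2$ and $j+1<p<\infty$ | $\Omega(\epsilon^{-(p-1-j)/(p-1)})$ and $O(\epsilon^{-(p-2)/(p-1)})$ |
| $j<\infty$ and $p=\infty$ | $\Theta(\epsilon^{-1})$ |

*Table 1: Least sparsity of an $(L,\epsilon)$-approximation, for fixed and sufficiently large $L$.*

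### 1.4 Notation and Background

**Optimal transport.** The distance $\mathcal W_p(\mu,\nu)$ is the least $L^p$ norm of $\|Z-Z'\|$ over all couplings $(Z,Z')$ of $\mu$ and $\nu$. We write $\mathcal P^k(K)$ for the probability measures supported on at most $k$ points of $K$. Mixing couplings gives
$$
\mathcal W_p\Big(\sum_a\lambda_a\mu_a,\sum_a\lambda_a\nu_a\Big)^p\le\sum_a\lambda_a\mathcal W_p(\mu_a,\nu_a)^p, \tag{1}
$$
with a maximum in place of the weighted sum when $p=\infty$.

Measure-valued maps are composed as kernels: $(G\circ F)(x)=\int G(y)\,F(x)(dy)$. The numbers of atoms multiply. If $F$ is $(L,\eta)$-stable and $G$ is $(L',\eta')$-stable, then $G\circ F$ is $(LL',L'\eta+\eta')$-stable, by (1) and Minkowski's inequality.

**Regular sets.** Let $A_\rho$ denote the closed $\rho$-neighbourhood of $A$. A compact set $A\subseteq\mathbb R^d$ is *regular* if it is a Lipschitz neighbourhood retract. This means that for some $\rho>0$ there is a Lipschitz map $\varrho:A_\rho\to A$ fixing $A$. Examples include compact smooth submanifolds, with or without boundary, and finite polyhedra.

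Regular sets have finitely many components, finitely generated homology, and the homotopy type of CW complexes. Consider maps from a compact Euclidean set to a regular set. By smoothing and then applying $\varrho$, every continuous map is homotopic to a Lipschitz map, and homotopic Lipschitz maps are Lipschitz homotopic.

## 2 Main Results

The proofs are given in the appendices.

### 2.1 Qualitative Approximation: A Dichotomy for Sparse Attention

**Assumption 2.1.** The sets $\mathcal X\subseteq\mathbb R^n$ and $K\subseteq\mathbb R^m$ are non-empty and regular, $K$ is connected, and $f:\mathcal X\to K$ is Lipschitz.

**Theorem 2.2 (Sparse Attention Dichotomy).** *Under Assumption 2.1, the following are equivalent for each $1\le p\le\infty$.*

*(i) **Bounded Sparsity:** There are $k$ and $L$ such that, for every $\epsilon>0$, some $k$-sparse probabilistic transformer is an $(L,\epsilon)$-approximation of $f$.*

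*(ii) **Exact Extension:** For some $k$, there is a Lipschitz map $F:\mathbb R^n\to(\mathcal P^k(K),\mathcal W_p)$ with $F(x)=\delta_{f(x)}$ on $\mathcal X$.*

*(iii) **Vanishing on Homology:** The map $f_*:H_j(\mathcal X;\mathbb Q)\to H_j(K;\mathbb Q)$ is zero for every integer $1\le j\le p-1$.*

*If (iii) fails, then for any fixed $k$ and $L$ and all sufficiently small $\epsilon$, no map $\mathbb R^n\to\mathcal P^k(K)$ is an $(L,\epsilon)$-approximation of $f$.*

The last assertion covers top-$k$ softmax attention, ensembles, and models whose particles depend on the input.

### 2.2 Quantitative Approximation: Sparsity Rates

When $p=\infty$, both exponents in the next theorem are read as $-1$.

**Theorem 2.3 (Sparsity Rates).** *Suppose that Assumption 2.1 holds and that $2<p\le\infty$.*

*(i) **Upper Bound:** There are $L$ and $C$ such that, for every $0<\epsilon\le1$, some $k$-sparse probabilistic transformer is an $(L,\epsilon)$-approximation of $f$, with*
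$$k\le C\epsilon^{-(p-2)/(p-1)}.$$

*(ii) **Lower Bound:** Suppose that $j=j(f)<p-1$. For every $L$ there is a $c>0$ such that, for $0<\epsilon\le1$, every $(L,\epsilon)$-approximation $\mathbb R^n\to\mathcal P^k(K)$ of $f$ has*
$$k\ge c\,\epsilon^{-(p-1-j)/(p-1)}.$$

*The two bounds agree up to constants if $j=1$ or $p=\infty$.*

### 2.3 Applications

#### 2.3.1 Stable Constrained Universal Approximation

A *random projection* onto $K$ is a map $\Pi$ from $\mathbb R^m$ to probability measures on $K$ with $\Pi(y)=\delta_y$ for $y\in K$.

**Corollary 2.4.** *Let $K$ be non-empty, regular and connected, and let $1\le p\le\infty$. The following are equivalent.*

*(i) $H_j(K;\mathbb Q)=0$ for every integer $1\le j\le p-1$.*

*(ii) $K$ has a $\mathcal W_p$-Lipschitz random projection with boundedly many atoms.*

*(iii) There are $k$ and $\Lambda$, depending only on $K$ and $p$, with the following property. For every $n$, every non-empty compact $\mathcal X\subseteq\mathbb R^n$, every Lipschitz $f:\mathcal X\to K$ and every $\epsilon>0$, some $k$-sparse probabilistic transformer is a $(\Lambda\operatorname{Lip}(f),\epsilon)$-approximation of $f$.*

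#### 2.3.2 Angles, Directions and Rotations

Standard homology computations give Table 2.

| Constraint set $K$ | $j(\mathrm{id}_K)$ | Stably universal with bounded sparsity |
|---|---|---|
| Circle, tori | $1$ | exactly for $p<2$ |
| Sphere $S^d$ | $d$ | exactly for $p<d+1$ |
| Rotations $SO(d)$, $d\ge3$ | $3$ | exactly for $p<4$ |
| Unoriented axes $\mathbb{RP}^2$ | $\infty$ | for all $p\le\infty$ |

*Table 2: Examples for Corollary 2.4.*

Thus sparse attention can be $\mathcal W_2$-stable and universal for rotations of space, but not for rotations of the plane.

## 3 Discussion

Boundedly many particles remove all obstructions that rational homology does not detect, together with those in degrees above $p-1$. Every remaining obstruction forces the number of active particles to grow as the accuracy improves.

Two rates are left undetermined: the exact exponent when $j\ge2$ and $j+1<p<\infty$, and the speed of divergence at $p=j+1$. Our constants depend on the sets and on the target, and we have not optimized the sizes of the networks.

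## A Proofs

Constants $c,C>0$ may change from line to line. They never depend on the accuracy, the mesh size or the number of atoms.

### A.1 Lemmata

#### A.1.1 Lemmata for the upper bounds

A *filling of $S^{d-1}$ with $k$ atoms* is a map $G$ from the closed unit ball of $\mathbb R^d$ to $\mathcal P^k(S^{d-1})$ such that $G(y)=\delta_y$ on $S^{d-1}$.

**Lemma A.1 (Sphere Fillings).** *Let $d\ge2$.*

*(i) If $1\le p<d$, then $S^{d-1}$ has a $\mathcal W_p$-Lipschitz filling with $2^d+1$ atoms.*

*(ii) If $2<p\le\infty$ and $q\ge4$ is a power of $4$, then $S^{d-1}$ has a $(C,Cq^{-(p-1)/(p-2)})$-stable filling with $5q$ atoms. Here $C=C(d,p)$, and the exponent is $-1$ when $p=\infty$.*

**Lemma A.2 (Reduction to Spheres).** *Under Assumption 2.1, there are a constant $C$ and finitely many spheres $S_1,\dots,S_r$ of dimension at least $j(f)$ with the following property. If each $S_a$ has an $(L,\eta)$-stable filling with $k$ atoms, then there is a $(C(1+L),C\eta)$-stable map*
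$$F:\mathbb R^n\to\mathcal P^{Ck}(K)$$
*which equals $\delta_f$ on $\mathcal X$ and is constant outside a bounded set. If $j(f)=\infty$, then $r=0$.*

**Lemma A.3 (Network Realization).** *Let $F:\mathbb R^n\to\mathcal P^k(K)$ be $(L,\eta)$-stable and constant outside a bounded set. For every $\eta'>\eta$ there is an $(n+1)k$-sparse probabilistic transformer $\hat F$ with $\sup_x\mathcal W_p(\hat F(x),F(x))\le\eta'$. In particular, $\hat F$ is $(L,3\eta')$-stable.*

#### A.1.2 A lemma for the lower bounds

For $\tau>0$, define a transport cost that ignores short moves:
$$
T_\tau(\mu,\nu)=\min_{\text{couplings}}\mathbb E\big[(\|Z-Z'\|-\tau)_+\big].
$$
It vanishes if $\mathcal W_\infty(\mu,\nu)\le\tau$. The inequality $(t-\tau)_+\le\tau^{1-p}t^p$ and the gluing of couplings give
$$
T_\tau\le\tau^{1-p}\mathcal W_p^p\quad(p<\infty),\qquad T_{\tau+\tau'}(\mu,\mu'')\le T_\tau(\mu,\mu')+T_{\tau'}(\mu',\mu''). \tag{2}
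$$

Suppose that $j=j(f)<\infty$. Triangulate a large cube in $\mathbb R^n$ so finely that some subcomplex $A$ contains $\mathcal X$ and lies in the domain of its retraction $\varrho$. Extend $\varrho|_A$ to a Lipschitz map $\varphi:\mathbb R^n\to\mathbb R^n$.

A retraction is surjective on homology. Hence there is a simplicial $j$-cycle $z$ in $A$ with $(f\circ\varphi)_*[z]\ne0$ in $H_j(K;\mathbb R)$. Since the cube is contractible, $z=\partial b$ for a simplicial $(j+1)$-chain $b$ in the cube.

For $1/h\in\mathbb N$, apply the edgewise subdivision (Edelsbrunner and Grayson, 2000) to the simplices of $b$. It cuts each of them into $h^{-(j+1)}$ simplices, compatibly along faces. Call the resulting complex $\Sigma_h$ and the subdivided chains $b_h$ and $z_h$. The following properties hold uniformly in $h$:

- every edge is a translate of $hu$, with $u$ in a fixed finite set of vectors;
- the vertices in any one simplex of $b$ are $ch$-separated;
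- each vertex lies in boundedly many simplices, and $b_h$ has bounded coefficients.

**Lemma A.4 (Forced Transport).** *There are $c_0,h_0>0$ such that the following holds for all $h\le h_0$ and $k\ge1$. Assign a measure $\mu_v\in\mathcal P^k(K)$ to each vertex $v$ of $\Sigma_h$, with $\mu_v=\delta_{f(\varphi(v))}$ at the vertices of $z_h$. Then*
$$
\sum_{\text{edges }vv'\text{ of }\Sigma_h}T_{c_0/k}(\mu_v,\mu_{v'})\ge c_0 .
$$

### A.2 Proofs of Lemmata

**Proof of Lemma A.1.** Both parts use nested cubes, in the manner of Kaufman (1979).

*The cubes.* Let $I=[-1,1]^d$, let $\Gamma$ be its face $\{x_1=1\}$, and fix $s\in S^{d-1}$. Choose a Lipschitz map $\gamma:\partial I\to S^{d-1}$ of degree one which equals $s$ outside $\Gamma$.

Cut $I$ into $2^d$ congruent cubes. Write them as $U_a(I)$, where each $U_a$ is an orientation-preserving similarity with $U_a(\Gamma)\subseteq\partial I$. Let $\gamma_a:\partial I\to S^{d-1}$ equal $\gamma\circ U_a^{-1}$ on $U_a(\Gamma)$ and $s$ elsewhere. Each $\gamma_a$ has degree one. By Hopf's theorem there is a Lipschitz homotopy $H_a:\partial I\times[0,1]\to S^{d-1}$ from $\gamma$ to $\gamma_a$.

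Fix widths $g_i\in(0,\tfrac12]$. The cube of level $0$ is $I$, with the identity as its chart. A cube of level $i$ with chart $U$ has $2^d$ children, with charts $x\mapsto U((1-g_i)U_ax)$. The charts of level $i$ therefore have ratio
$$r_i=2^{-i}\prod_{l<i}(1-g_l).$$
The *collar* of a cube of level $i$ consists of the points $x=U((1-g_it)y)$ with $y\in\partial I$ and $t\in[0,1]$. On the collar put $h_a(x)=H_a(y,t)$. These maps are $C/(g_ir_i)$-Lipschitz.

Given masses $m_i\le1$ with $m_{i+1}=2^{-d}m_i$, consider on each collar of level $i$ the map
$$
G(x)=(1-m_i)\delta_s+m_{i+1}\sum_{a=1}^{2^d}\delta_{h_a(x)}. \tag{3}
$$
On the outer boundary this equals $(1-m_i)\delta_s+m_i\delta_{\gamma(U^{-1}x)}$. On the inner boundary at most one $h_a(x)$ differs from $s$, so (3) agrees with the outer boundary values of the children. On faces shared by two children, both children give $\delta_s$. The definitions therefore fit together. By (1), the Lipschitz constant on a collar of level $i$ is at most
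$$
Cm_i^{1/p}/(g_ir_i). \tag{4}
$$

*Part (i).* Take $m_i=2^{-di}$ and a constant width $g$ with $1-g\ge2^{1-d/p}$. This is possible because $p<d$. Then (4) is at most $C/g$ at every level.

Set $G=\delta_s$ on the compact set $Z$ of points lying in cubes of every level. On a cube of level $i$ we have $\mathcal W_p(G,\delta_s)\le2m_i^{1/p}$, so $G$ is continuous.

A segment avoiding $Z$ meets finitely many collars, so $G$ is $C/g$-Lipschitz along it. If a segment meets $Z$, then $G=\delta_s$ at its first and last points in $Z$, and we apply the bound to the two outer pieces. Thus $G$ is Lipschitz on $I$.

Finally, identify the ball radially with $2I$. On $2I\setminus I$, insert a Lipschitz homotopy from $\gamma$ to the radial identification $\partial I\to S^{d-1}$. This gives the filling.

*Part (ii) for $d=2$.* View $S^1$ as a subset of $\mathbb C$, with $s=1$. Write $q=4^{D_0}$ and $\theta=1-2/p$. Let $D$ be the largest integer with $2^{\theta D}\le q^{1-1/p}$. Then
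$$D\ge2D_0,\qquad 2^{-D}\le2q^{-(p-1)/(p-2)}.$$
Take $g_i=2^{-i-1}$ for $i<D_0$, and $g_i=2^{-\theta(D-i)-1}$ for $D_0\le i<D$. The sum of these widths is bounded in terms of $p$, so $r_i\ge c2^{-i}$.

Define $G_0:I\to\mathcal P^5(S^1)$ as follows.

- On collars of level $i<D_0$, it is the point mass at $(h_1h_2h_3h_4)^{4^{D_0-i-1}}$.
- On collars of level $D_0\le i<D$, it is given by (3) with $m_i=q4^{-i}$.
- At all other points it is $\delta_s$.

For $i\le D_0$, the outer boundary value on a cube of level $i$ is the point mass at $\gamma(U^{-1}x)^{4^{D_0-i}}$. So these definitions also fit together.

For $i<D_0$, the Lipschitz constant on a collar is at most $Cq4^{-i}/(g_ir_i)\le Cq$. For $i\ge D_0$, (4) is at most
$$
C(q4^{-i})^{1/p}\,2^i\,2^{\theta(D-i)}=Cq^{1/p}2^{\theta D}\le Cq .
$$
On the closed cubes of level $D$,
$$\mathcal W_p(G_0,\delta_s)\le2(q4^{-D})^{1/p}=2q^{1/p}2^{\theta D}2^{-D}\le2q2^{-D}.$$
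Apply the segment argument with $Z$ the union of these cubes. It shows that $G_0$ is $(Cq,4q2^{-D})$-stable.

Let $R(\zeta)$ be the uniform measure on the $q$-th roots of $\zeta\in S^1$. (The two-valued root appears in a related role in Lavenant, 2019.) The map $R$ is $(2/q)$-Lipschitz in $\mathcal W_\infty$. Hence $R\circ G_0$ is $(C,8\cdot2^{-D})$-stable and has at most $5q$ atoms. Its value at $y\in\partial I$ is the case $t=1$ of
$$
\frac1q\sum_{a=0}^{q-1}\delta_{\gamma(y)\exp(2\pi\mathrm i\,ta/q)} .
$$
This expression is Lipschitz in $(y,t)$, uniformly in $q$, and it equals $\delta_{\gamma(y)}$ at $t=0$. Insert it in one more outer collar and finish as in part (i).

*Part (ii) for $d>2$.* Identify the ball radially with
$$\{(u,v)\in\mathbb R^2\times\mathbb R^{d-2}:\|u\|+\|v\|\le1\}.$$
Let $G$ be the planar filling. With $r=1-\|v\|$, assign to $(u,v)$ the law of $(r\zeta,v)$, where $\zeta\sim G(u/r)$. If $r=0$, assign $\delta_{(0,v)}$. This map sends each boundary point to its point mass. For two points with $0<r\le r'$,
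$$
\|r\zeta-r'\zeta'\|\le r\|\zeta-\zeta'\|+(r'-r),\qquad r\|u/r-u'/r'\|\le\|u-u'\|+(r'-r).
$$
The first inequality also covers $r=0$. The stability bound follows. ∎

**Proof of Lemma A.2.** Call a map *tame* if it is Lipschitz into $(\mathcal P^Q,\mathcal W_\infty)$ for some finite $Q$. Write $\simeq$ for the existence of a tame homotopy. We first suppose that $\mathcal X$ is connected, and fix base points $x_*\in\mathcal X$ and $y_*=f(x_*)$.

*Step 1: Facts about symmetric products.* Let $SP^Q(Y)$ be the space of unordered $Q$-tuples in $Y$, regarded as uniform measures. Let $SP^\infty(Y)$ be their union under adjoining copies of the base point. It is a commutative monoid.

For connected, based, regular sets $X$ and $Y$, let $\{X,Y\}$ denote the based homotopy classes of maps $X\to SP^\infty(Y)$. Such a map $\psi$ extends additively to $SP^\infty(X)$. The Dold–Thom isomorphism $\pi_iSP^\infty(\cdot)\cong H_i(\cdot;\mathbb Z)$, for $i\ge1$, then defines a map $\psi_*$ on homology. This assignment is additive, respects composition, and agrees with the usual one for single-valued maps. Moreover,
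$$
\{X,Y\}\longrightarrow\bigoplus_{i\ge1}\operatorname{Hom}(H_i(X;\mathbb Z),H_i(Y;\mathbb Z))\quad\text{is onto and has finite kernel.} \tag{5}
$$
Indeed, $SP^\infty(Y)$ is weakly equivalent, compatibly with addition, to the product of the Eilenberg–MacLane spaces of the groups $H_i(Y;\mathbb Z)$ (Hatcher, 2002, Theorem 4K.6 and the proof of Corollary 4K.7). Thus $\{X,Y\}$ is the group $\bigoplus_iH^i(X;H_i(Y;\mathbb Z))$, and (5) is the universal coefficient map. Its kernel is a finite sum of Ext groups of finitely generated groups, and so is finite.

We also use Almgren's theorem that $SP^Q(\mathbb R^m)$ is bi-Lipschitz equivalent to a Lipschitz retract of a Euclidean space (De Lellis and Spadaro, 2011, Theorem 2.1). If $Y$ is regular, applying its retraction to each point of a tuple shows that $SP^Q(Y)$ is bi-Lipschitz equivalent to a regular set. The maps and homotopies into $SP^Q(Y)$ constructed below may therefore be taken Lipschitz, and hence tame.

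*Step 2: Moving some mass to the base point.* This is the fat-wedge argument from Lusternik–Schnirelmann theory (Whitehead, 1978, Chapter X).

Cover $\mathcal X$ by $M\ge2$ closed sets $V_i$, each small enough to be contractible in $\mathcal X$. By Borsuk's homotopy extension theorem, there are maps $\chi_i:\mathcal X\to\mathcal X$ homotopic to the identity with $\chi_i(V_i)=\{x_*\}$. The tuple $(f(\chi_i(x)))_{i\le M}$ always contains $y_*$. Deleting one copy of $y_*$ gives a continuous map $\psi:\mathcal X\to SP^{M-1}(K)$, which we may homotope to a based map. Then $\psi_*=Mf_*$ in positive degrees, and, after Lipschitz approximation,
$$
\delta_f\simeq(1-1/M)\psi+(1/M)\delta_{y_*}. \tag{6}
$$

*Step 3: Factoring through spheres.* Some positive multiple of $\psi_*$ has torsion-free image. That multiple is a finite sum of maps
$$H_{j_a}(\mathcal X;\mathbb Z)\to\mathbb Z\to H_{j_a}(K;\mathbb Z),\qquad j_a\ge j(f).$$
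Put $S_a=S^{j_a}$. By (5), the two factors are induced by classes $\alpha_a\in\{\mathcal X,S_a\}$ and $\beta_a\in\{S_a,K\}$.

The kernel in (5) is finite. After replacing the $\beta_a$ by multiples, we therefore have $\ell[\psi]=\sum_a[\beta_a\circ\alpha_a]$ for some integer $\ell\ge1$. All these maps, and the homotopy between the two sides, have compact image. They thus lie in finite symmetric products. Passing to measures gives tame maps $\alpha_a,\beta_a$, a number $\lambda\in(0,1]$ and convex weights $\lambda_0,\dots,\lambda_r$ such that
$$
\lambda\psi+(1-\lambda)\delta_{y_*}\simeq\lambda_0\delta_{y_*}+\sum_{a=1}^r\lambda_a\,\beta_a\circ\alpha_a . \tag{7}
$$
Everything chosen so far depends only on $f$.

*Step 4: Contracting $\delta_f$.* Call a homotopy *admissible* if it is $(C(1+L),C\eta)$-stable and has at most $Ck$ atoms. A fixed number of concatenations and mixtures preserves admissibility.

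Let $G_a$ be the given filling of $S_a$, and fix $s_a\in S_a$. The homotopy $(y,t)\mapsto G_a((1-t)y+ts_a)$ joins $\delta_y$ to $\delta_{s_a}$. Compose it with $\alpha_a$ and $\beta_a$. Then move the atoms of $\beta_a(s_a)$ to $y_*$ along Lipschitz paths in $K$. Together with (7), this gives an admissible homotopy
$$
\text{from }\ \lambda\psi+(1-\lambda)\delta_{y_*}\ \text{ to }\ \delta_{y_*}. \tag{8}
$$

Choose an integer $J$ so large that $\kappa=(1-1/M)/J\le\lambda/M$. If $1/M\le t\le1-\kappa$, then the measure $(1-t)\psi+t\delta_{y_*}$ contains the submeasure
$$(\kappa/\lambda)\big(\lambda\psi+(1-\lambda)\delta_{y_*}\big).$$
Apply (8) to this submeasure and leave the rest unchanged. This increases $t$ by $\kappa$. Starting from (6) and repeating $J$ times, we obtain an admissible homotopy $H$ from $\delta_f$ to $\delta_{y_*}$.

If $\mathcal X$ is disconnected, do this on each component and then move all the endpoints to a common $y_*\in K$. The components are at positive distance and $K$ is bounded, so $H$ is admissible on $\mathcal X\times[0,1]$. The required map is
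$$
F(x)=H\big(\varrho(x),\operatorname{dist}(x,\mathcal X)/\rho\big)\ \text{ on }\mathcal X_\rho,\qquad F(x)=\delta_{y_*}\ \text{ elsewhere}. \qquad ∎
$$

**Proof of Lemma A.3.** Let $P$ be the coordinatewise projection onto a cube so large that $F\circ P=F$. Triangulate the cube with mesh $h$, where $Lh\le\eta'-\eta$, and let $w_v$ be the barycentric coordinate of the vertex $v$. Set
$$\hat F(x)=\sum_vw_v(Px)F(v).$$
The error bound follows from (1).

Index the particles by pairs consisting of a vertex $v$ and an atom of $F(v)$. At most $(n+1)k$ of their weights are non-zero at any $x$. The weights are continuous and piecewise affine with finitely many pieces, so a ReLU network computes them exactly (Arora et al., 2018, Theorem 2.1). They form a probability vector, which sparsemax leaves unchanged. ∎

**Proof of Lemma A.4.** We construct an approximate chain map whose defect is bounded by the transport cost.

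*Step 1: A bounded cocycle.* Let $K$ be a retract of its open $\rho$-neighbourhood $O$. The class $(f\circ\varphi)_*[z]$ remains non-zero in $H_j(O;\mathbb R)$. By de Rham's theorem, some closed smooth $j$-form $\omega$ on $O$ has period $1$ on this class.

Let $\mathcal C$ be the real chain complex spanned by ordered tuples in $K$ of diameter at most $\rho/2$. Give it the usual alternating boundary and the $\ell^1$ norm. Let $\Omega(y_0,\dots,y_j)$ be the integral of $\omega$ over the affine simplex with these vertices. The functional $\Omega$ is bounded, and it vanishes on boundaries by Stokes' theorem.

For small $h$, the piecewise affine interpolant of $f\circ\varphi$ on the support of $z_h$ is homotopic to $f\circ\varphi$ in $O$. Writing $\#$ for the vertexwise map on chains, we get
$$
\Omega\big((f\circ\varphi)_\#z_h\big)=1. \tag{9}
$$

*Step 2: Cutting between the atoms.* Put $\ell=\rho/(4\sqrt m)$ and $\tau=\ell/(4(j+2)k)$. For each edge $e=vv'$, fix a coupling $\pi_e$ attaining $T_\tau(e):=T_\tau(\mu_v,\mu_{v'})$. For a simplex $\xi$, let $A_\xi$ be the union of the supports of the measures at its vertices. It has at most $(j+2)k$ points.

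Fix a $(j+1)$-simplex $\sigma$. Consider one coordinate of $\mathbb R^m$ and one interval $[i\ell,(i+1)\ell)$. The levels in this interval at distance more than $\tau$ from that coordinate of every point of $A_\sigma$ have measure at least $\ell/2$. Choose one of them uniformly at random, and do so for every coordinate and every interval.

The resulting hyperplanes cut $\mathbb R^m$ into boxes of diameter at most $\rho/2$. They separate two points $y,y'\in A_\sigma$ with probability at most $(2m/\ell)(\|y-y'\|-\tau)_+$. We may therefore fix cuts for $\sigma$ such that
$$
\sum_{e\subset\sigma}\pi_e\{\text{pairs separated by these cuts}\}\le\frac{2m}{\ell}\sum_{e\subset\sigma}T_\tau(e).
$$

For any simplex $\xi$, call two points of $A_\xi$ *$\xi$-equivalent* if they are not separated by the cuts of any $(j+1)$-simplex containing $\xi$. The equivalence classes have diameter at most $\rho/2$. If $\xi'$ is a face of $\xi$, then $\xi'$-equivalent points are $\xi$-equivalent.

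Let $\Delta(e)$ be the $\pi_e$-mass of the pairs that are not $e$-equivalent. Each edge lies in boundedly many simplices, so
$$
\Delta:=\sum_e\Delta(e)\le C\sum_eT_\tau(e). \tag{10}
$$
Since $T_\tau$ is non-increasing in $\tau$, it suffices to prove $\Delta\ge c$. We may assume that $\Delta<1$.

*Step 3: An approximate chain map.* Let $\mathcal C(\xi)\subseteq\mathcal C$ be spanned by the tuples lying in a single $\xi$-class. These subcomplexes increase with $\xi$. Choose a root $o$ in each class, and define
$$P_\xi(y_0,\dots,y_i)=(o,y_0,\dots,y_i).$$
This operator has norm at most one, and $\partial P_\xi+P_\xi\partial=\mathrm{id}$ in positive degrees. In degree zero, $\mathrm{id}-\partial P_\xi$ moves each point to its root.

Order the vertices of $\Sigma_h$. We define $\Phi(\xi)\in\mathcal C(\xi)$ by induction on dimension.

- At a vertex, let $\Phi(v)=\mu_v$, viewed as a $0$-chain.
- On the simplices of $z_h$ and their faces, let $\Phi=(f\circ\varphi)_\#$. This lies in $\mathcal C(\xi)$, because their edges have $\Delta(e)\in\{0,1\}$, and $\Delta<1$ forces $\Delta(e)=0$.
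- On every other simplex, let $\Phi(\xi)=P_\xi\Phi(\partial\xi)$.

For $\dim\xi\ge1$, define the defect
$$E(\xi)=\Phi(\partial\xi)-\partial\Phi(\xi)\in\mathcal C(\xi).$$
It vanishes on the simplices of $z_h$ and their faces. For any other edge $e=vv'$,
$$
\|E(e)\|_1=\sum_{e\text{-classes }B}|\mu_v(B)-\mu_{v'}(B)|\le2\Delta(e).
$$
For any other simplex of dimension at least two, we have $\partial\Phi(\partial\xi)=\Phi(\partial\partial\xi)-E(\partial\xi)=-E(\partial\xi)$. Therefore
$$
E(\xi)=P_\xi\partial\Phi(\partial\xi)=-P_\xi E(\partial\xi).
$$
By induction, $\|E(\xi)\|_1\le C\sum_{e\subset\xi}\Delta(e)$. Summing over $b_h$ gives $\|E(b_h)\|_1\le C\Delta$.

Now apply $\Omega$ to the identity $\Phi(z_h)=\partial\Phi(b_h)+E(b_h)$. By (9),
$$1=\Omega(E(b_h))\le C\Delta.$$
Together with (10), this proves the lemma. ∎

### A.3 Proof of Theorem 2.2

Suppose that (iii) holds. Every sphere $S^{d-1}$ supplied by Lemma A.2 then has $d>p$, and there are no such spheres if $p=\infty$. Lemma A.1(i) and Lemma A.2, with $\eta=0$, give a map $F$ as in (ii). Lemma A.3 then gives (i).

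Each of (i) and (ii) provides $(L,\epsilon)$-approximations with fixed $k$ and $L$ for every $\epsilon$. It therefore remains to prove the last assertion of the theorem. Suppose that (iii) fails, so that $j=j(f)$ is finite and $p\ge j+1$. For $p>j+1$, the assertion follows from Theorem 2.3(ii), which is proved independently below. We treat the critical case $p=j+1$.

Suppose that there are $(L,\epsilon)$-approximations with values in $\mathcal P^k(K)$ for a sequence $\epsilon\to0$. The space $(\mathcal P^k(K),\mathcal W_p)$ is compact. A diagonal argument on a countable dense set, combined with the stability bound, gives a pointwise limit $F$ along a subsequence. This limit is $L$-Lipschitz and equals $\delta_f$ on $\mathcal X$. Put $G=F\circ\varphi$ and $\tau=c_0/(3k)$.

*Step 1: Along a line, the cost is $o(h^p)$.* We use the superposition principle (Ambrosio, Gigli and Savaré, 2008, Theorems 8.2.1 and 8.3.1). It states that if $1<p<\infty$ and $(\nu_t)_{t\in[0,R]}$ is $\mathcal W_p$-Lipschitz, then there is a random absolutely continuous curve $Z$ with $Z_t\sim\nu_t$ for all $t$ and $\mathbb E\int_0^R\|\dot Z_t\|^p\,dt<\infty$.

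Let $B_h$ be the event that $\|Z_{t+h}-Z_t\|>\tau$ for some $t$. Jensen's inequality gives
$$\int_0^{R-h}\|Z_{t+h}-Z_t\|^p\,dt\le h^p\int_0^R\|\dot Z_t\|^p\,dt.$$
Consequently,
$$
h^{-p}\int_0^{R-h}T_\tau(\nu_t,\nu_{t+h})\,dt\le\tau^{1-p}\,\mathbb E\Big[\mathbf 1_{B_h}\int_0^R\|\dot Z_t\|^p\,dt\Big].
$$
Each path is uniformly continuous, so the right-hand side tends to zero by dominated convergence.

Now fix a simplex of $b$. Let $V$ be a bounded neighbourhood of it in its affine hull, and let $u$ be parallel to that hull. By (2), the function $h^{-p}T_\tau(G(x),G(x+hu))$ is uniformly bounded. Integrating over lines parallel to $u$ therefore gives
$$
\int_VT_\tau(G(x),G(x+hu))\,dx=o(h^p). \tag{11}
$$

*Step 2: Passing to the grid.* Fix $\theta\in(0,1)$. If $\|x-v\|\le\theta h$, then (2) gives
$$
T_{3\tau}(G(v),G(v+hu))\le T_\tau(G(x),G(x+hu))+C\tau^{1-p}(\theta h)^p .
$$
Average this over the ball of radius $\theta h$ about $v$ in $V$, and sum over the $O(h^{-(j+1)})$ edges of $\Sigma_h$. These balls have bounded overlap, and only finitely many pairs $(V,u)$ occur. Using (11) and $p=j+1$, we obtain
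$$
\sum_{\text{edges }vv'}T_{c_0/k}(G(v),G(v'))\le C(\theta h)^{-p}\,o(h^p)+C\tau^{1-p}\theta^p .
$$
Let $h\to0$ and then $\theta\to0$. The sum tends to zero, contradicting Lemma A.4. ∎

### A.4 Proof of Theorem 2.3

*(i)* Let $q\ge4$ be a power of $4$. Lemmas A.1(ii), A.2 and A.3 give a $Cq$-sparse probabilistic transformer that is a $(C,Cq^{-(p-1)/(p-2)})$-approximation of $f$. Choose the least such $q$ for which the error is at most $\epsilon$. Then $q\le C\epsilon^{-(p-2)/(p-1)}$.

*(ii)* Since $k\ge1$, we may assume that $\epsilon\le h_0$. Let $F$ be the given approximation and put $h=1/\lceil1/\epsilon\rceil$. Set $\mu_v=\delta_{f(\varphi(v))}$ at the vertices of $z_h$, and $\mu_v=F(\varphi(v))$ at all other vertices. Every edge then satisfies
$$\mathcal W_p(\mu_v,\mu_{v'})\le CLh+3\epsilon\le C\epsilon.$$

If $p<\infty$, then Lemma A.4 and (2) give
$$
c_0\le C\epsilon^{-(j+1)}k^{p-1}\epsilon^p ,
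$$
which rearranges to the stated bound.

If $p=\infty$, then Lemma A.4 gives an edge on which $T_{c_0/k}$ is positive. For that edge, $c_0/k<\mathcal W_\infty(\mu_v,\mu_{v'})\le C\epsilon$. Hence $k\ge c/\epsilon$. ∎

## B Proof of Corollary 2.4

Apply Theorem 2.2 with $\mathcal X=K$ and $f=\mathrm{id}_K$. This shows that (i) and (ii) are equivalent, and that (iii) implies (i).

Suppose that (i) holds. By Theorem 2.2, there are $k$ and $\Lambda$ such that, for every $\eta>0$, some $k$-sparse probabilistic transformer $\hat{\mathcal D}$ is a $(\Lambda,\eta)$-approximation of $\mathrm{id}_K$.

Given $f$, Kirszbraun's theorem provides an extension $\tilde f:\mathbb R^n\to\mathbb R^m$ with the same Lipschitz constant. Let $P$ be the coordinatewise projection onto a cube containing $\mathcal X$. Piecewise affine interpolation on this cube gives a ReLU network $\hat{\mathcal E}$ that is within $\eta$ of $\tilde f\circ P$ on all of $\mathbb R^n$.

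The composition $\hat{\mathcal D}\circ\hat{\mathcal E}$ is a $k$-sparse probabilistic transformer. Its error on $\mathcal X$ is at most $(\Lambda+2)\eta$, and it is $(\Lambda\operatorname{Lip}(f),(2\Lambda+1)\eta)$-stable. Taking $\eta=\epsilon/(2\Lambda+2)$ proves (iii). ∎
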